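# On monotonic functions saturating multivariate weighted Poincaré inequalities, with applications to Global Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an interval, every strictly monotonic function saturates a weighted Poincaré inequality. We study this question for $d$ dependent variables, with one weight for each partial derivative, and show that the answer is governed by positive dependence. If the density is totally positive (the FKG lattice condition), every strictly increasing function saturates such an inequality, with weights given by quadratures. Conversely, total positivity is necessary for this to hold for all truncations of the measure. Positive association is equivalent to a weaker property: every strictly increasing function is an eigenfunction for some weight. It need not be the first one. Over associated measures, the best weight can lose a factor $2^{\Theta(d)}$, and no more. Equivalently, Newman's variance comparison fails for vector-valued functions by a factor exponential in the dimension. For Global Sensitivity Analysis, we obtain derivative-based bounds for dependent blocks that are exact for a prescribed monotonic model, with dimension-free stability.

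## 1. Introduction

### 1.1. Motivation

Global Sensitivity Analysis (GSA) uses Poincaré inequalities to bound Sobol indices by Derivative-based Global Sensitivity Measures (DGSM), which are cheaper to estimate. Heredia, Joulin and Roustant [12] show how to adapt the inequality to the model. If $\mu$ has density $\rho$ on $[a,b]$ and $g$ is centered and increasing, the weight

$$
w_g(x)=\frac{1}{g'(x)\rho(x)}\int_x^b g\,d\mu \tag{1.1}
$$

satisfies $\operatorname{Var}_\mu(f)\le\int w_g\,(f')^2d\mu$, with equality for $f=g$ (see also [2, 5, 9]). Their proof has two steps. The weight makes $g$ an eigenfunction of a diffusion operator, and a monotonic eigenfunction is always the first one. They leave open the extension to higher dimension, which is needed for blocks of dependent inputs.

To keep one DGSM index per input, the weight matrix must be diagonal. We therefore ask for which measures $\mu$ every increasing function $g$ saturates some inequality of the form

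$$
\operatorname{Var}_\mu(f)\le\sum_{i=1}^d\int w_i\,(\partial_if)^2\,d\mu, \tag{1.2}
$$

and how much is lost when it does not.

Earlier results cover different situations. Tensorizing (1.1) requires independent inputs and an additive $g$. Fathi [7] and Cui, Tong and Zahm [4] obtain full matrix weights saturated by linear functions, through a Monge–Ampère equation. Heredia [11] treats Liouville and elliptical distributions by transport, without prescribing a saturating function. Intertwinings [1], covariance estimates [15] and triangular transport [3] give multivariate inequalities under convexity-type assumptions.

### 1.2. Contributions and plan

Section 2 introduces the loss $\kappa(\mu,g)\ge1$. It is the best possible ratio between the two sides of a valid inequality (1.2) at $f=g$. Section 3 contains our main results.

Firstly, for a totally positive density and any strictly increasing $g$, we construct smooth weights for which $g$ saturates (1.2). No convexity is assumed. Moreover, total positivity is characterized by the validity of this property for all truncations (Theorems 3.1 and 3.3).

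Secondly, the first step of the proof in [12] extends exactly to the positively associated measures (Theorem 3.4).

Thirdly, the second step does not extend, and we find the order of its failure (Theorem 3.5). The supremum $K_d$ of the loss over associated measures in dimension $d$ satisfies

$$
\tfrac12\left(\tfrac43\right)^{\lfloor d/4\rfloor/2}-1\ \le\ K_d\ \le\ 2^{d+1}-1 .
$$

This last result also concerns the theory of association. Kahn [13] and Gladkov [10] showed, with a five-point example, that associated variables need not be increasing functions of independent ones. We exhibit an inequality that holds with constant $1$ for all such functions, and whose best constant under association is exponential in $d$.

Section 4 derives bounds for Sobol indices and Shapley effects, and Section 5 computes examples. We work with smooth densities on compact boxes, and we do not determine the base of the exponential.

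## 2. Background on weighted Poincaré inequalities and positive dependence

Let $B=\prod_{i=1}^d[a_i,b_i]$ be a compact box, ordered coordinatewise. The word "increasing" is meant in the weak sense. We denote by $\mathcal P(B)$ the probability measures with a positive density $\rho\in C^\infty(B)$. We denote by $\mathcal G(B)$ the functions $g\in C^\infty(B)$ with $\partial_ig>0$ on $B$ for all $i$. Every bounded increasing function is an $L^2$ limit of elements of $\mathcal G(B)$: compose it with the projection onto $B$, mollify, and add $\varepsilon\sum_i x_i$.

A *weight* is a family $w=(w_1,\dots,w_d)$ of non-negative $\mu$-integrable functions. We set

$$
\mathcal E_w(f,h)=\sum_{i=1}^d\int w_i\,\partial_if\,\partial_ih\,d\mu,\qquad \mathcal E_w(f)=\mathcal E_w(f,f).
$$

**Definition 2.1.** The Poincaré constant $C_P(\mu,w)$ is the smallest $C$ such that $\operatorname{Var}_\mu(f)\le C\,\mathcal E_w(f)$ for all $f\in C^1(B)$. When it is finite, a non-constant function achieving equality *saturates* the inequality. The *loss* at $g\in\mathcal G(B)$ is

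$$
\kappa(\mu,g)=\inf\left\{\frac{\mathcal E_w(g)}{\operatorname{Var}_\mu(g)}:\ C_P(\mu,w)\le1\right\}.
$$

Thus $\kappa(\mu,g)\ge1$, with equality if $g$ saturates the inequality for some weight.

The measure $\mu\in\mathcal P(B)$ is *totally positive* (MTP$_2$) if $\partial_i\partial_j\log\rho\ge0$ for all $i\ne j$. This is the FKG lattice condition [8]. It is inherited by marginals [14].

A law on a partially ordered set is *associated* if any two bounded increasing functions have non-negative covariance [6]. On a finite set it suffices to test indicators of up-sets. Total positivity implies association [8, 14]. We use three standard facts.

* **(A1)** Every law on the real line is associated. Association is preserved by increasing maps and by independent products [6].
* **(A2)** Suppose that $\theta$ is associated, and that the conditional law of $\xi$ given $\theta$ is associated and stochastically increasing in $\theta$. Then $\xi$ is associated, by the law of total covariance.
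* **(A3)** For events $A,A'$,
$$\operatorname{Cov}(\mathbf 1_A,\mathbf 1_{A'})=\mathbb P(A\cap A')\,\mathbb P(A^c\cap A'^c)-\mathbb P(A\setminus A')\,\mathbb P(A'\setminus A).$$
In particular, a law giving mass at least $1/4$ to both a least and a greatest element is associated.

Finally, let $F$ be a map with values in a Euclidean space $\mathbb R^n$, and set $\operatorname{Var}(F)=\mathbb E|F-\mathbb EF|^2$. We write $F\ll g$ if

$$
|F(y)-F(x)|\le g(y)-g(x)\qquad\text{whenever }x\le y .
$$

For $C^1$ maps on $B$, this means $|\partial_iF|\le\partial_ig$ for all $i$. For a *real* function $f\ll g$ and an associated law, Newman's argument [17] gives

$$
\operatorname{Var}(g)-\operatorname{Var}(f)=\operatorname{Cov}(g+f,\,g-f)\ge0 . \tag{2.1}
$$

## 3. Main results on weighted Poincaré inequalities

### 3.1. Construction of weights under total positivity

Let $X\sim\mu\in\mathcal P(B)$ and define

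$$R_k(x)=\mathbb P(X_k\le x_k\mid X_1=x_1,\dots,X_{k-1}=x_{k-1}).$$

The map $R=(R_1,\dots,R_d)$ is a smooth triangular diffeomorphism from $B$ onto $[0,1]^d$, and it sends $\mu$ to the uniform measure. Its inverse $T$ is the Knothe–Rosenblatt map.

Given $g\in\mathcal G(B)$, put $G=g\circ T$. Let $G_k(u_1,\dots,u_k)$ be the integral of $G$ over $u_{k+1},\dots,u_d$. We define

$$
\Phi_k(u)=\int_{u_k}^1\big(G_k(u_{<k},s)-G_{k-1}(u_{<k})\big)\,ds,
\qquad
w_i=\frac1{\partial_ig}\Big(\sum_{k\le i}\Phi_k\,\partial_kT_i\Big)\circ R. \tag{3.1}
$$

For $d=1$ this is (1.1). In general (3.1) depends on the ordering of the coordinates, and we denote by $w_g$ its average over the $d!$ orderings.

**Theorem 3.1.** *Let $\mu\in\mathcal P(B)$ be totally positive and let $g\in\mathcal G(B)$. Let $w$ be either the weight (3.1) or $w_g$.*

1. *Each $w_i$ is smooth on $B$ and lies between two positive multiples of $(x_i-a_i)(b_i-x_i)$.*
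2. *For all $f\in C^1(B)$,*
$$
\mathcal E_w(f,g)=\operatorname{Cov}_\mu(f,g)\qquad\text{and}\qquad\operatorname{Var}_\mu(f)\le\mathcal E_w(f). \tag{3.2}
$$
*Hence $C_P(\mu,w)=1$, and $g$ saturates the inequality.*
3. *The operator $-L_w=-\rho^{-1}\sum_i\partial_i(\rho\, w_i\,\partial_i\,\cdot)$, defined by the closure of $\mathcal E_w$, has an orthonormal basis of eigenfunctions. Its spectral gap is $1$, with eigenfunction $g-\int g\,d\mu$.*

*Proof.* The first two statements are preserved by averaging and imply the third, as we show below. So it suffices to prove them for (3.1).

*Monotonicity of $T$.* We recall this classical fact. The law of $(X_1,\dots,X_i)$ is totally positive, so the conditional law of $X_i$ increases with $x_{<i}$ in the likelihood ratio order. Hence $\partial_jR_i\le0$ for $j<i$, while $\partial_iR_i>0$. Differentiating $R_i(T(u))=u_i$ gives

$$
\partial_iR_i\;\partial_kT_i=\delta_{ik}-\sum_{j<i}\partial_jR_i\;\partial_kT_j .
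$$

By induction on $i$, we obtain $\partial_kT_i\ge0$ and $\partial_iT_i>0$. In particular $\partial_kG>0$.

*Proof of 1.* As a function of $u_k$, $\Phi_k$ vanishes at $0$ and $1$. Its second derivative $-\partial_kG_k$ lies between two negative constants. So $\Phi_k$ is comparable to $u_k(1-u_k)$, and the term $k=i$ in (3.1) gives the lower bound.

On the faces $u_i\in\{0,1\}$ we have $\Phi_i=0$. On these faces $T_i$ is constant, so $\partial_kT_i=0$ for $k<i$. Thus the smooth function $w_i$ vanishes for $x_i\in\{a_i,b_i\}$, which gives the upper bound.

*Proof of 2.* Put $H=f\circ T$ and define $H_k$ in the same way as $G_k$. Since $G_k-G_{k-1}=-\partial_k\Phi_k$, integration by parts and the chain rule give

$$
\operatorname{Cov}_\mu(f,g)=\sum_k\int H\,(G_k-G_{k-1})\,du=\sum_k\int\Phi_k\,\partial_kH\,du=\mathcal E_w(f,g).
$$

For the inequality, fix $k$ and $u_{<k}$. Write $h=\partial_kH_k$ and $\gamma=\partial_kG_k>0$, viewed as functions of $u_k$. Let $J(s,t)=\min(s,t)-st\ge0$, so that $\Phi_k(s)=\int_0^1J(s,t)\gamma(t)\,dt$. We use Hoeffding's covariance identity and the bound

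$$2h(s)h(t)\le h(s)^2\,\frac{\gamma(t)}{\gamma(s)}+h(t)^2\,\frac{\gamma(s)}{\gamma(t)}.$$

They yield

$$
\int_0^1(H_k-H_{k-1})^2du_k=\iint J(s,t)\,h(s)h(t)\,ds\,dt\le\int_0^1\Phi_k\,\frac{h^2}{\gamma}\,du_k .
$$

Next, $h=\sum_i\int\partial_kT_i\,(\partial_if)\circ T\,du_{>k}$, and the same formula with $g$ gives $\gamma$. The coefficients $\partial_kT_i$ are non-negative, so the Cauchy–Schwarz inequality gives

$$
\frac{h^2}{\gamma}\le\sum_i\int\partial_kT_i\ \frac{(\partial_if)^2}{\partial_ig}\circ T\ du_{>k}.
$$

Combining the last two displays,

$$
\int(H_k-H_{k-1})^2du\le\sum_i\int\Phi_k\,\partial_kT_i\ \frac{(\partial_if)^2}{\partial_ig}\circ T\ du. \tag{3.3}
$$

Summing over $k$ proves $\operatorname{Var}_\mu(f)\le\mathcal E_w(f)$.

*Proof of 3.* By the first statement, $\mathcal E_w$ is equivalent to the tensorized Legendre form $\sum_i\int_B(x_i-a_i)(b_i-x_i)(\partial_if)^2dx$. It is therefore closable, and the domain of its closure embeds compactly in $L^2(\mu)$. Both relations in (3.2) extend to this domain, and they identify the spectral gap and the eigenfunction. ∎

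### 3.2. A dual formula for the loss

To study general measures, we adapt the duality between fastest mixing and maximum variance unfolding. It is due to Sun, Boyd, Xiao and Diaconis [20] for graphs; see [16] for manifolds.

**Proposition 3.2.** *For $\mu\in\mathcal P(B)$ and $g\in\mathcal G(B)$,*

$$
\kappa(\mu,g)\operatorname{Var}_\mu(g)=\sup\big\{\operatorname{Var}_\mu(F):\ n\ge1,\ F\in C^1(B;\mathbb R^n),\ F\ll g\big\}.
$$

*Proof.* If $C_P(\mu,w)\le1$ and $F\ll g$, applying the Poincaré inequality to each component of $F$ gives $\operatorname{Var}_\mu(F)\le\mathcal E_w(g)$. This proves "$\ge$".

For the converse, let $q\in C(B)^d$ have non-negative components. Let $p(q)$ be the supremum of $\operatorname{Var}_\mu(F)$ over $C^1$ maps with $|\partial_iF|^2\le q_i$ for all $i$. The classical Poincaré inequality on $B$ gives $0\le p(q)\le C\|q\|_\infty$. The function $p$ is positively homogeneous, and it is superadditive because maps can be concatenated. So it is concave, and it has a continuous supergradient $\ell$ at the interior point $q^0=((\partial_ig)^2)_i$.

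By homogeneity, $\ell(q^0)=p(q^0)$ and $\ell\ge p\ge0$ on the cone. Thus $\ell$ is given by finite non-negative measures $m_i$ satisfying

$$
\operatorname{Var}_\mu(f)\le\sum_i\int(\partial_if)^2dm_i\quad\text{for all } f\in C^1(B),\qquad \sum_i\int(\partial_ig)^2dm_i=p(q^0).
$$

It remains to replace these measures by functions. Let $U$ be uniform on $B$ and let $0<\eta\le1/2$. Set $f_\eta(x)=\mathbb Ef((1-\eta)x+\eta U)$. Let $m_i^\eta$ be the image of $m_i\otimes\operatorname{law}(U)$ under $(x,u)\mapsto(1-\eta)x+\eta u$. This measure has a bounded density and converges weakly to $m_i$ as $\eta\to0$. By Jensen's inequality,

$$\operatorname{Var}_\mu(f_\eta)\le\sum_i\int(\partial_if)^2dm_i^\eta .$$

For $t\le1/2$ and $X\sim\mu$ independent of $U$, the density of $(1-t)X+tU$ is at most $2^d\max\rho$. Integrating $\nabla f$ along segments therefore gives

$$\int(f-f_\eta)^2d\mu\le C'\eta^2\int|\nabla f|^2d\mu,$$

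where $C'$ depends only on $\mu$. Since

$$\operatorname{Var}_\mu(f)\le(1+\eta)\operatorname{Var}_\mu(f_\eta)+(1+\eta^{-1})\int(f-f_\eta)^2d\mu,$$

the weight $w_i=(1+\eta)\,dm_i^\eta/d\mu+2C'\eta$ satisfies $C_P(\mu,w)\le1$. Finally $\mathcal E_w(g)\to p(q^0)$ as $\eta\to0$. ∎

As a first consequence, $\kappa(\mu,g)=1$ whenever $\mu$ is the law of an increasing function of finitely many independent real variables. Indeed, the relation $F\ll g$ is preserved by composition with that function and by integrating out variables. In one variable it implies $\operatorname{Var}(F)\le\operatorname{Var}(g)$, because $2\operatorname{Var}(F)=\mathbb E|F(U)-F(U')|^2$ for independent copies $U,U'$. Summing over martingale increments gives $\operatorname{Var}(F)\le\operatorname{Var}(g)$ in general.

### 3.3. Necessity of positive dependence

Input distributions in GSA are often truncated. We write $\mu_{B'}$ for $\mu$ conditioned on a box $B'\subset B$.

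**Theorem 3.3.** *Let $\mu\in\mathcal P(B)$. If $\kappa(\mu,g)=1$ for all $g\in\mathcal G(B)$, then $\mu$ is associated. Moreover, the following are equivalent:*

1. *$\mu$ is totally positive;*
2. *for every box $B'\subset B$, every $g\in\mathcal G(B')$ saturates a weighted Poincaré inequality for $\mu_{B'}$;*
3. *$\kappa(\mu_{B'},g)=1$ for every box $B'\subset B$ and every $g\in\mathcal G(B')$.*

*Proof.* For $f,h\in\mathcal G(B)$ we have $f-h\ll f+h$. If $\kappa(\mu,f+h)=1$, Proposition 3.2 gives $\operatorname{Var}_\mu(f-h)\le\operatorname{Var}_\mu(f+h)$, that is, $\operatorname{Cov}_\mu(f,h)\ge0$. Association follows by approximation.

Total positivity is preserved by truncation, so Theorem 3.1 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

Assume 3, so that every $\mu_{B'}$ is associated. Fix an interior point $x$ and let $A$ be the Hessian of $\log\rho$ at $x$. Take $B'=x+\varepsilon[-1,1]^d$. Under $\mu_{B'}$, the vector $Y=(X-x)/\varepsilon$ has density proportional to

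$$
\prod_kp_k(y_k)\ \Big(1+\varepsilon^2\sum_{k<l}A_{kl}\,y_ky_l+O(\varepsilon^3)\Big),\qquad p_k=1+O(\varepsilon).
$$

For $i\ne j$ this gives $0\le\operatorname{Cov}(Y_i,Y_j)=\varepsilon^2A_{ij}/9+O(\varepsilon^3)$. Hence $A_{ij}\ge0$. ∎

Association itself corresponds to the first half of (3.2), the weak form of the eigenvalue equation.

**Theorem 3.4.** *A measure $\mu\in\mathcal P(B)$ is associated if and only if, for every $g\in\mathcal G(B)$, there is a weight $w$ such that $\mathcal E_w(f,g)=\operatorname{Cov}_\mu(f,g)$ for all $f\in C^1(B)$.*

*Proof.* The identity gives $\operatorname{Cov}_\mu(f,g)\ge0$ for $f,g\in\mathcal G(B)$, and association follows by approximation.

Conversely, let $\mu$ be associated and let $g$ be centered. The measures $g_-\mu$ and $g_+\mu$ have equal mass, and $\int hg_-\,d\mu\le\int hg_+\,d\mu$ for all bounded increasing $h$. By Strassen's theorem [19], they are the marginals of a measure $\pi$ concentrated on $\{(x,y):x\le y\}$. Thus

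$$\operatorname{Cov}_\mu(f,g)=\int\big(f(y)-f(x)\big)\,d\pi(x,y).$$

Given $(x,y)$, choose $Z$ uniformly in the possibly degenerate box $[x,y]$, and integrate $\nabla f$ along the segments from $x$ to $Z$ and from $Z$ to $y$. Both segments are increasing. We obtain $\operatorname{Cov}_\mu(f,g)=\sum_i\int\partial_if\,dm_i$ with finite non-negative measures $m_i$.

These measures are absolutely continuous. To see this, restrict $\pi$ to the pairs for which $I=\{i:x_i<y_i\}$ is a given set. Consider the point at a fixed fraction $t\in(0,1)$ of either segment. Its coordinates outside $I$ are those of $x$, whose law is absolutely continuous. Given $(x,y)$, its coordinates in $I$ have a density. By Fubini's theorem it avoids any given null set almost surely. We may therefore take $w_i=(dm_i/d\mu)/\partial_ig$. ∎

### 3.4. When no weight can be saturated

Any weight provided by Theorem 3.4 satisfies $C_P(\mu,w)\ge\kappa(\mu,g)$. So the loss measures how far $g$ must be from being a first eigenfunction. Let $K_d$ be the supremum of $\kappa(\mu,g)$ over all boxes $B\subset\mathbb R^d$, all associated $\mu\in\mathcal P(B)$ and all $g\in\mathcal G(B)$. By Proposition 3.2, $K_d$ is the best constant in the vector-valued form of Newman's inequality (2.1).

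**Theorem 3.5.** *We have $K_1=1$, $K_d\ge21/20$ for $d\ge2$, and*

$$
\tfrac12\left(\tfrac43\right)^{\lfloor d/4\rfloor/2}-1\ \le\ K_d\ \le\ 2^{d+1}-1 .
$$

The value $K_1=1$ follows from Theorem 3.1.

*Proof of the upper bound.* Let $\mu$ be associated and $F\ll g$. Let $z$ be the vector of the medians of the marginals, and normalize $g(z)=0$. By association, each of the sets $\{x\ge z\}$ and $\{x\le z\}$ has mass at least $2^{-d}$.

The real function $f=|F-F(z)|$ satisfies $f\ll g$, so $\operatorname{Var}(f)\le\operatorname{Var}(g)$ by (2.1). Moreover $f-g\le0$ on $\{x\ge z\}$ and $f+g\le0$ on $\{x\le z\}$. Cantelli's inequality gives

$$\mathbb E(f\pm g)\le\sqrt{(2^d-1)\operatorname{Var}(f\pm g)}.$$

Adding these two bounds and using the parallelogram identity,

$$
(\mathbb Ef)^2\le(2^d-1)\big(\operatorname{Var}(f)+\operatorname{Var}(g)\big)\le2(2^d-1)\operatorname{Var}(g).
$$

Hence $\operatorname{Var}(F)\le\mathbb Ef^2\le(2^{d+1}-1)\operatorname{Var}(g)$, and Proposition 3.2 concludes. ∎

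For the lower bounds it is enough to build discrete examples.

**Lemma 3.6.** *Let $\xi$ be an associated vector taking finitely many values in $\mathbb Z^d$, and let $F\ll g$ on $\mathbb Z^d$. Then $\operatorname{Var}F(\xi)\le K_d\operatorname{Var}g(\xi)$.*

*Proof.* Extend $F$ and $g$ to $\mathbb R^d$ by rounding each coordinate to the nearest integer. Then mollify with a kernel supported in $(-1/4,1/4)^d$. This preserves the relation $F\ll g$ and the values on $\mathbb Z^d$.

Let $B$ be a box containing the values of $\xi$. Given $\xi$, let the coordinates $X_i$ be independent, with laws $\mathcal N(\xi_i,s)$ conditioned on $[a_i,b_i]$. These laws increase with $\xi_i$ in the likelihood ratio order. By (A1) and (A2), the law of $X$ is an associated element of $\mathcal P(B)$. Apply Proposition 3.2 with $g+s\sum_ix_i\in\mathcal G(B)$, and let $s\to0$. ∎

Since constant coordinates may be appended to $\xi$, the lemma also holds with $K_{d'}$ for any $d'\ge d$.

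*Proof that $K_d\ge21/20$ for $d\ge2$.* We use the five-point order of [10, 13] with different masses. Give mass $10/41$ to each of $(0,0)$ and $(2,2)$, and mass $7/41$ to each of $(0,2)$, $(1,1)$ and $(2,0)$. This law is associated by (A3), since $10\cdot10\ge7\cdot14$.

Let $g(x)=\operatorname{sign}(x_1+x_2-2)$. Let $F$ send the three middle points to the three cube roots of unity, and vanish elsewhere. Then $F\ll g$, $\operatorname{Var}(F)=21/41$ and $\operatorname{Var}(g)=20/41$. ∎

*Proof of the exponential lower bound.* It suffices to give an example in dimension $4m$, with $m\ge1$.

The construction hides a point $v$ of a high-dimensional cube in an associated variable whose order only allows small moves of $v$. We encode this variable in four coordinates, at the price of an erasure probability close to $1/2$. From $m$ conditionally independent encodings, a majority vote recovers $v$ outside an event of exponentially small probability. The map $F$ will return $v$, and $g$ will essentially vanish unless the vote fails.

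Fix an integer $k\ge9$ and a large integer $n$. We will let $n\to\infty$ first, and then $k\to\infty$. Put

$$
\zeta=\frac{2^{1-k}}3,\qquad\delta=\frac{\zeta^2}4,\qquad r=\Big\lceil\frac{\sqrt n}{2\delta}\Big\rceil,\qquad\eta=\frac1{2k^2}.
$$

Let $\mathbb G=(\mathbb Z/2\mathbb Z)^n$, with the Hamming distance and the uniform measure. Let $\Gamma$ be its ball of radius $r$ around $0$.

Any two subsets of $\mathbb G$ of measure at least $\delta$ are at distance at most $r$. Indeed, if their distance is $D$, the function "distance to the first set" has variance at least $\delta^2D^2$. By the Efron–Stein inequality, this variance is at most $n/4$.

**Step 1: a hidden associated variable.** Let $P$ consist of a least element $\bot$, a greatest element $\top$, and the pairs $(t,v)$ with $0<t<2k$ and $v\in\mathbb G$. The pairs are ordered by

$$
(t,v)\le(t',v')\iff\operatorname{dist}(v,v')\le r\,(t'-t).
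$$

We call $t$ the level, and give $\bot$ and $\top$ the levels $0$ and $2k$. Let $\theta\in P$ have a random level $\mathsf L$ with

$$
\mathbb P(\mathsf L=t)=\tfrac13\,2^{-|t-k|}\quad(0<t<2k),\qquad\mathbb P(\mathsf L=0)=\mathbb P(\mathsf L=2k)=\zeta,
$$

and let $\theta$ be uniform on that level. Every level has mass at least $\zeta$. For $0<t<2k$, both $\mathbb P(\mathsf L<t)$ and $\mathbb P(\mathsf L>t)$ are at least $\mathbb P(\mathsf L=t)$.

We claim that $\theta$ is associated. Let $A$ be an up-set other than $\emptyset$ and $P$. Let $t_A\ge1$ be the first level on which $A$ has density at least $\delta$. By the distance bound above, $A$ has density greater than $1-\delta$ on every higher level. So $A$ differs from

$$A^*=\{\mathsf L>t_A\}\cup(A\cap\{\mathsf L=t_A\})$$

by a set of mass at most $\delta$. The set $A^*$ contains $\top$ and not $\bot$.

Let $A'$ be a second such up-set, and apply (A3) to $A^*$ and $A'^*$.

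* If $t_A\ne t_{A'}$, or if both equal $2k$, these sets are nested. Their covariance is at least $\zeta^2$.
* If $t_A=t_{A'}=t<2k$, their covariance is at least $\mathbb P(\mathsf L>t)\,\mathbb P(\mathsf L<t)-\frac14\mathbb P(\mathsf L=t)^2\ge\frac34\zeta^2$.

Returning to $A$ and $A'$ changes the covariance by at most $2\delta=\zeta^2/2$. This proves the claim.

**Step 2: a lattice that embeds in $\mathbb Z^4$.** Consider the complete $M$-ary rooted tree of height $2k-1$, where $M$ is chosen in Step 3. A *word* $\omega$ assigns an element of $\mathbb G$ to the root and an element of $\Gamma$ to every other node. Let $\Omega$ be the set of words.

For a node $\iota$, let $[\iota]$ be the set of non-root nodes on the path from the root to $\iota$, including $\iota$ if it is not the root. The *cell* $Q(\iota,\omega)$ is the set of words that agree with $\omega$ outside $[\iota]$. Its *depth* is the cardinality of $[\iota]$. Its *location* is the sum in $\mathbb G$ of the letters of $\omega$ outside $[\iota]$.

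Let $\Lambda$ consist of $\emptyset$, $\Omega$ and all cells, ordered by inclusion. It is closed under intersection. Indeed, if two cells with nodes $\iota,\iota'$ share a word $\omega$, their intersection is $Q(\iota'',\omega)$, where $\iota''$ is the last common ancestor of $\iota$ and $\iota'$.

We now construct increasing maps $\varphi:\Lambda\to\mathbb Z^4$ and $\psi:\mathbb Z^4\to\Lambda$ with $\psi\circ\varphi=\mathrm{id}$. The idea of reading the same letters in two orders comes from Hammersley point sets.

List the nodes in two ways. Both lists begin with the root. The first continues in left-to-right postorder, and the second in right-to-left postorder. Let $\alpha_1,\alpha_2:\Omega\to\{1,\dots,|\Omega|\}$ be the corresponding lexicographic ranks of words, for fixed orders on $\mathbb G$ and $\Gamma$.

Let $\iota$ be a non-root node. In the first list it is preceded exactly by the root, its strict descendants, and the nodes branching off to the left of $[\iota]$. In the second list the same holds with "right" in place of "left". The union of these two initial segments is the complement of $[\iota]$. Prescribing the letters on an initial segment defines a lexicographic interval. Hence every cell of positive depth is the intersection of an $\alpha_1$-interval and an $\alpha_2$-interval. This also holds for cells of depth $0$, which are singletons, and for $\Omega$.

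For $Q\ne\emptyset$, define

$$
\varphi(Q)=\big(-\min_Q\alpha_1,\ \max_Q\alpha_1,\ -\min_Q\alpha_2,\ \max_Q\alpha_2\big),
$$

and set $\varphi(\emptyset)=(-|\Omega|-1,\,0,\,-|\Omega|-1,\,0)$. Let $\psi(z)$ be the smallest member of $\Lambda$ containing

$$\{\omega:\ -z_1\le\alpha_1(\omega)\le z_2,\ \ -z_3\le\alpha_2(\omega)\le z_4\}.$$

Both maps are increasing, and the previous paragraph gives $\psi(\varphi(Q))=Q$.

**Step 3: a monotone encoding of $\theta$.** For $0<t<2k$, let $\mathsf U_{t,v}$ be the uniform law on the cells of depth $t$ and location $v$. Under this law the letters outside $[\iota]$, other than that of the root, are independent and uniform on $\Gamma$.

We claim that for $M$ large enough,

$$
\mathsf U_{t,v}(A)\le\mathsf U_{t+1,v+\gamma}(A)+\eta \tag{3.4}
$$

for all up-sets $A\subset\Lambda$, all $0<t<2k-1$, all $v\in\mathbb G$ and all $\gamma\in\Gamma$.

Let $Q=Q(\iota,\omega)$ have depth $t$ and location $v$. Let $N(Q)$ be the number of children of $\iota$ carrying the letter $\gamma$. Each such child $\iota'$ gives a cell $Q'=Q(\iota',\omega)\supset Q$ of depth $t+1$ and location $v+\gamma$. Every cell $Q'$ of this depth and location arises from exactly one $Q$, obtained by restoring the letter $\gamma$ at its last node. Counting cells gives

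$$\mathsf U_{t+1,v+\gamma}(Q')=\frac{|\Gamma|}{M}\,\mathsf U_{t,v}(Q).$$

Give each such pair $(Q,Q')$ the mass $\mathsf U_{t,v}(Q)\min\big(|\Gamma|/M,\ 1/N(Q)\big)$. The two marginals of this measure are at most $\mathsf U_{t,v}$ and $\mathsf U_{t+1,v+\gamma}$. Its total mass is $\mathbb E\min(|\Gamma|N/M,1)$, where $N$ is binomial with parameters $M$ and $1/|\Gamma|$. This tends to $1$ as $M\to\infty$, which proves (3.4).

Define laws on $\Lambda$ by $\lambda_\bot=\delta_\emptyset$, $\lambda_\top=\delta_\Omega$ and

$$
\lambda_{(t,v)}=\Big(\frac14+\frac1k-\eta t\Big)\delta_\emptyset+\Big(\frac12-\frac2k\Big)\mathsf U_{t,v}+\Big(\frac14+\frac1k+\eta t\Big)\delta_\Omega .
$$

Since $\eta t\le1/k$, these laws are associated by (A3).

They are also stochastically increasing on $P$. Indeed, the order between pairs is generated by the steps $(t,v)\le(t+1,v+\gamma)$ with $\gamma\in\Gamma$. In such a step, the additional mass $\eta$ at $\Omega$ compensates for the error in (3.4).

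Given $\theta$, let $Q_1,\dots,Q_m$ be independent with law $\lambda_\theta$. By (A1) and (A2), the vector $\mathbf Q=(Q_1,\dots,Q_m)$ is associated.

**Step 4: decoding by majority.** Let $\sigma(\omega)\in\mathbb G$ be the sum of all letters of $\omega$. Then $\sigma(\emptyset)=\emptyset$ and $\sigma(\Omega)=\mathbb G$. For a cell of depth $t$ and location $v$, $\sigma(Q)$ is the Hamming ball of center $v$ and radius $tr$. For any $\mathbf Q\in\Lambda^m$, set

$$
\mathcal M(\mathbf Q)=\{u\in\mathbb G:\ u\in\sigma(Q_j)\text{ for more than }m/2\text{ indices }j\}.
$$

This set increases with $\mathbf Q$. Call $\mathbf Q$ *low* if $\mathcal M(\mathbf Q)$ is empty, *high* if its diameter exceeds $4kr$, and *middle* otherwise. When $\mathbf Q$ increases, its class can only move up in the order low, middle, high.

Give $\emptyset$ the rank $-1$, a cell the rank equal to its depth, and $\Omega$ the rank $2k$. Let $\operatorname{rk}(\mathbf Q)$ be the sum of the ranks of the $Q_j$. It is integer-valued, strictly increasing, and at most $2km$ in absolute value.

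For $u\in\mathbb G$, let $s(u)=n^{-1/2}((-1)^{u_l})_{l\le n}$, a unit vector of $\mathbb R^n$. Put $\varepsilon=4\sqrt{kr/n}$, so that $|s(u)-s(u')|\le\varepsilon$ whenever $\operatorname{dist}(u,u')\le4kr$. For fixed $k$, we have $\varepsilon\to0$ as $n\to\infty$.

For each middle $\mathbf Q$, choose a point $u(\mathbf Q)\in\mathcal M(\mathbf Q)$. Define

$$
(g,F)(\mathbf Q)=\begin{cases}\big(-1-2km\varepsilon,\ 0\big)&\text{if }\mathbf Q\text{ is low},\\ \big(\varepsilon\operatorname{rk}(\mathbf Q),\ s(u(\mathbf Q))\big)&\text{if }\mathbf Q\text{ is middle},\\ \big(1+2km\varepsilon,\ 0\big)&\text{if }\mathbf Q\text{ is high}.\end{cases}
$$

We check that $F\ll g$ on $\Lambda^m$. Let $\mathbf Q<\mathbf Q'$.

* If both are middle, the two chosen points lie in $\mathcal M(\mathbf Q')$. So $F$ moves by at most $\varepsilon$, while $g$ increases by at least $\varepsilon$.
* If their classes differ, $F$ moves by at most $1$, while $g$ increases by at least $1$.
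* If both are low or both are high, neither $F$ nor $g$ changes.

**Step 5: the variances.** Let $E$ be the event that $\theta$ is a pair $(t,v)$, that fewer than $m/2$ of the $Q_j$ equal $\emptyset$, and that fewer than $m/2$ equal $\Omega$. With $p_k=\frac14+\frac2k<\frac12$, Chernoff's bound gives

$$
\mathbb P(E^c)\le\beta_k:=2\zeta+2\big(4p_k(1-p_k)\big)^{m/2}.
$$

On $E$, the set $\mathcal M(\mathbf Q)$ is the ball of center $v$ and radius $tr$. So $\mathbf Q$ is middle and $|F(\mathbf Q)-s(v)|\le\varepsilon$. Conditionally on $E$, the point $v$ is uniform, so $s(v)$ has variance $1$. For $\varepsilon<1$ we obtain

$$
\operatorname{Var}F(\mathbf Q)\ge(1-\beta_k)(1-\varepsilon)^2,\qquad\operatorname{Var}g(\mathbf Q)\le(2km\varepsilon)^2+\beta_k(1+2km\varepsilon)^2 .
$$

Apply Lemma 3.6 to the associated vector $\xi=(\varphi(Q_1),\dots,\varphi(Q_m))\in\mathbb Z^{4m}$, with $F$ and $g$ composed with $\psi$ in each block. Letting $n\to\infty$ gives $1-\beta_k\le K_d\,\beta_k$ for $d\ge4m$. Finally $\beta_k\to2(3/4)^{m/2}$ as $k\to\infty$, which completes the proof of Theorem 3.5. ∎

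## 4. Link with global sensitivity analysis

### 4.1. Upper bounds for the total index of a block

Let the output be $f(X,Y)\in L^2$, where $X\sim\mu\in\mathcal P(B)$ is the block of interest and $Y$ is independent of $X$. We assume that $f(\cdot,y)\in C^1(B)$. The total Sobol index of the block is $D^{\rm tot}/\operatorname{Var}f(X,Y)$, where

$$
D^{\rm tot}=\mathbb E\operatorname{Var}\big(f(X,Y)\mid Y\big).
$$

The weighted DGSM indices are $\nu_i=\mathbb E\big[w_i(X)\,(\partial_if(X,Y))^2\big]$. Applying the Poincaré inequality for fixed $Y$, as in [11, 12], gives

$$D^{\rm tot}\le C_P(\mu,w)\sum_i\nu_i .$$

**Proposition 4.1.** *Let $g\in\mathcal G(B)$. Among all models satisfying $\mathbb E[(\partial_if(x,Y))^2]\le(\partial_ig(x))^2$ for all $x$ and $i$, the supremum of $D^{\rm tot}$ is $\kappa(\mu,g)\operatorname{Var}_\mu(g)$.*

*Proof.* The upper bound follows from the last display. For the lower bound, take $f(x,y)=\langle F(x),y\rangle$ with $F\ll g$ and $Y$ standard Gaussian. Then $D^{\rm tot}=\operatorname{Var}_\mu(F)$, and Proposition 3.2 applies. ∎

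For totally positive inputs, the sharp bound is therefore $\operatorname{Var}_\mu(g)$. For associated inputs, this bound remains valid when $f$ does not depend on $Y$, by (2.1). However, interactions with $Y$ can violate it by a factor exponential in the size of the block.

### 4.2. Case of equality and stability

In practice $g$ is a monotonic surrogate of the model. The first part below extends Proposition 4.2 of [12] by the same argument. The second part gives a relative error bound that does not depend on the dimension.

**Proposition 4.2.** *Let $\mu$ be totally positive, $g\in\mathcal G(B)$ and $w=w_g$. Assume that the $\nu_i$ are finite.*

1. *For every measurable function $v$,*
$$
0\le\sum_i\nu_i-D^{\rm tot}\le\sum_i\mathbb E\Big[w_i(X)\big(\partial_if(X,Y)-v(Y)\,\partial_ig(X)\big)^2\Big].
$$
*In particular, the bound is exact for $f(x,y)=u(y)+v(y)g(x)$.*
2. *If $\partial_if(x,y)=v(y)\,r_i(x,y)\,\partial_ig(x)$ with $1\le r_i\le c$ for all $i$, then*
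$$
D^{\rm tot}\le\sum_i\nu_i\le\frac{(1+c)^2}{4c}\,D^{\rm tot}.
$$

*Proof.* Fix $y$ and write $f$ for $f(\cdot,y)$. By (3.2), the quadratic form $\mathcal E_w-\operatorname{Var}_\mu$ is non-negative and $g$ lies in its kernel. Its value at $f$ equals its value at $f-v(y)g$, which is at most $\mathcal E_w(f-v(y)g)$. Integrating over $y$ proves the first part.

For the second part, the case $v(y)=0$ is trivial, and otherwise we may assume $v(y)=1$ by scaling. As in Kantorovich's inequality, we use $r_i^2\le(1+c)r_i-c$. Together with (3.2), this gives

$$
\mathcal E_w(f)\le(1+c)\operatorname{Cov}_\mu(f,g)-c\operatorname{Var}_\mu(g)\le\frac{(1+c)^2}{4c}\operatorname{Var}_\mu(f).
$$

Integrating over $y$ concludes the proof. ∎

For instance, a surrogate whose partial derivatives are correct within a factor range $c=2$ overestimates the total index by at most $12.5\%$, whatever the size of the block.

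### 4.3. Shapley effects

For independent inputs and an output $f(X)$, the individual indices $\nu_i$ also have a variance-based meaning. The unnormalized Shapley effect $\mathrm{Sh}_i(f)$ is an average over all orderings [18]. The averaged quantity is the increase of $\operatorname{Var}\mathbb E[f(X)\mid X_I]$ when $i$ is added to the set $I$ of its predecessors.

**Proposition 4.3.** *Let $\mu\in\mathcal P(B)$ be a product measure, $g\in\mathcal G(B)$ and $w=w_g$. For every $f\in C^1(B)$ and every $i$,*

$$
\mathrm{Sh}_i(f)\le\int w_i\,(\partial_if)^2\,d\mu,
$$

*with equality for $f=g$.*

*Proof.* Here $T$ acts coordinatewise. For a given ordering, (3.3) therefore involves only the variable in position $k$. Its left-hand side is the increase of variance described above, and it is an equality for $f=g$. It remains to average over the orderings. ∎

## 5. Applications

Total positivity is preserved by truncation and by smooth increasing changes of each coordinate. So Theorem 3.1 applies to Gaussian copulas whose inverse correlation matrix has non-positive off-diagonal entries, and to Clayton copulas with positive parameter. In both cases the marginals may be any smooth ones, and the law is truncated to a box on which its density is smooth and positive. We end with two examples in closed form.

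**Example 5.1 (independent inputs with interactions).** Let $\mu$ be uniform on $[1,2]^d$ and let $g(x)=\prod_ix_i$. In a random ordering, the set of predecessors of $i$ is obtained by drawing $t$ uniformly in $[0,1]$ and keeping each $j\neq i$ independently with probability $t$. Averaging (3.1) thus gives

$$
w_{g,i}(x)=\frac{(x_i-1)(2-x_i)}2\int_0^1\prod_{j\ne i}\Big(t+\frac{3(1-t)}{2x_j}\Big)\,dt .
$$

With these weights, the bound on $\operatorname{Var}_\mu(g)$ is exact.

Weights of the form $w_i(x_i)$ cannot achieve this in high dimension. If they satisfy $C_P(\mu,w)\le1$, each one-dimensional inequality holds, and therefore

$$
\mathcal E_w(g)\ge\sum_i\mathbb E\operatorname{Var}\big(g(X)\mid X_j,\ j\ne i\big)=\frac d{12}\Big(\frac73\Big)^{d-1}\ge\frac d{28}\operatorname{Var}_\mu(g).
$$

**Example 5.2 (a dependent pair).** Consider the Farlie–Gumbel–Morgenstern density $\rho(x)=1+\theta(1-2x_1)(1-2x_2)$ on $[0,1]^2$, with $0\le\theta<1$. It is totally positive, since $\partial_1\partial_2\log\rho=4\theta/\rho^2$.

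Take $g(x)=x_1+x_2$ and write $b=\theta(1-2x_1)$. Then

$$R_1=x_1,\qquad R_2=x_2+b\,x_2(1-x_2),\qquad\mathbb E[X_2\mid X_1=x_1]=\tfrac12-\tfrac b6 .$$

Formula (3.1) becomes

$$
w_1=\Big(1+\frac\theta3\Big)\frac{x_1(1-x_1)}2,
$$

$$
w_2=\frac{x_2(1-x_2)}{\rho(x)}\Big[\frac12-\frac{b^2}6+\frac{b\,(1-2x_2)}3+\theta\Big(1+\frac\theta3\Big)x_1(1-x_1)\Big].
$$

Each weight has mean $\frac1{12}+\frac\theta{36}$, and these two means add up to $\operatorname{Var}(X_1+X_2)$, as saturation requires. At $\theta=0$ we recover the weight $\frac12x_i(1-x_i)$ used in [12] for the uniform distribution.

## References

[1] M. Arnaudon, M. Bonnefont, A. Joulin. Intertwinings and generalized Brascamp–Lieb inequalities. *Rev. Mat. Iberoam.* 34 (2018).

[2] M.-F. Chen, F.-Y. Wang. Estimation of spectral gap for elliptic operators. *Trans. Amer. Math. Soc.* 349 (1997).

[3] D. Cordero-Erausquin, N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli* 23 (2017).

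[4] T. Cui, X. Tong, O. Zahm. Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.

[5] M. Ernst, G. Reinert, Y. Swan. First-order covariance inequalities via Stein's method. *Bernoulli* 26 (2020).

[6] J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967).

[7] M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47 (2019).

[8] C. M. Fortuin, P. W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22 (1971).

[9] G. Germain, Y. Swan. A note on one-dimensional Poincaré inequalities by Stein-type integration. arXiv:2112.02638.

[10] N. Gladkov. A strong FKG inequality for multiple events. arXiv:2305.02653.

[11] D. Heredia. On weighted Poincaré inequalities for multivariate Liouville distributions – Application to Global Sensitivity Analysis. arXiv:2605.30979.

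[12] D. Heredia, A. Joulin, O. Roustant. On one dimensional weighted Poincaré inequalities for Global Sensitivity Analysis. arXiv:2412.04918.

[13] J. Kahn. A note on positive association. arXiv:2210.08653.

[14] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10 (1980).

[15] G. Menz. A Brascamp–Lieb type covariance estimate. *Electron. J. Probab.* 19 (2014).

[16] S. Nayatani. First-eigenvalue maximization and inflation of maps. arXiv:2506.05681.

[17] C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5 (1984).

[18] A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.* 2 (2014).

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965).

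[20] J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.* 48 (2006).
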